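# THE NUMBER OF NODES NEEDED TO MATCH A METRIC

Claude

*Autonomous unpublished manuscript*

## Abstract

An environment of learning tasks induces a distortion measure $\rho'$ on its inputs, and a representation can be trained by asking it to match that measure. Baxter's thesis closes with the suggestion that some distance between $\rho'$ and the metric $\rho$ of the input space might reveal how large a network is needed for this.

In this paper such a distance is identified. It is the nonnegative rank of the matrix $\rho-\rho'$. For Boolean inputs and every environment it determines, up to a quasi-polynomial, the size of the smallest network or circuit that matches $\rho'$. Neither the depth nor the Lipschitz bounds of that network are restricted.

The main step shows that a circuit of size $s$ gives $\rho-\rho'$ an exact nonnegative factorisation with $s^{O(\log s)}$ terms. For a single Boolean function this replaces a known bound in terms of formula size by one in terms of circuit size, and so characterises the functions with quasi-polynomial circuits.

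It follows that bounds on the layers cost little computational power. Any representation computed by a circuit of size $s$ is approximated by a network with polynomially many layers of $s^{O(\log s)}$ nodes, all of whose weight matrices have norm at most one. For real inputs the same holds with a loss in the Lipschitz bound that does not depend on $s$.

## 1 Introduction

Before a representation can be learnt, someone has to decide how large a network should carry it. Baxter (1994, chapters 5 and 6) showed that an environment $Q$ of tasks $h$ supplies a natural target for the representation, the *canonical distortion measure*. For squared loss this is
$$\rho'(x,y)=\int \big(h(x)-h(y)\big)^2\,dQ(h).$$
A network can then be viewed as a device for converting the metric $\rho$ of its inputs into $\rho'$. He speculated that a "metric on metrics" might predict how many layers the conversion takes, and perhaps even how many nodes. This paper is concerned with the number of nodes.

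To see what the distance ought to be, take $\rho$ to be squared Euclidean distance, and consider a node that replaces a number by its absolute value. Writing $u^+$ and $u^-$ for the positive and negative parts of $u$,
$$(u-v)^2-(|u|-|v|)^2=4u^+v^-+4u^-v^+. \tag{1.1}$$
Thus the node subtracts from the current metric two terms of the form $a(x)b(y)$, with $a,b\ge 0$. This suggests counting the terms of that form needed to make up $\rho-\rho'$. The least number is the *nonnegative rank* of $\rho-\rho'$.

The suggestion appears to apply only to networks whose layers never stretch distances. Ordinary networks stretch them all the time. Merely copying a value doubles its contribution to the metric, and the product of the layers' Lipschitz bounds is typically exponential in the depth. The main result is that the stretching can always be avoided. If a representation $f$ of Boolean inputs, with values in the ball of radius $\frac12$, is computed by *any* circuit of size $s$, then
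$$\|x-y\|^2-\|f(x)-f(y)\|^2$$
has nonnegative rank $s^{O(\log s)}$. Conversely, a factorisation with $r$ terms can be turned into a network whose size is polynomial in $r$ and the input dimension, and none of whose layers stretches distances.

The closest earlier work concerns a single Boolean function $h$, and the matrix $\rho(x,y)-\eta$ indexed by the pairs with $h(x)=0$ and $h(y)=1$.

* For $\eta=1$, Hrubeš (2012) bounded its nonnegative rank in terms of the *formula* size of $h$. Göös, Jain and Watson (2018) and Fiorini, Huynh and Weltge (2021) developed this connection. Formula size is believed to be exponentially larger than circuit size for some functions.
* Hrubeš (2020) obtained a bound linear in the *circuit* size, but only for some sufficiently small $\eta>0$. He also showed that the minimum over $\eta$ measures the size of linear programs separating the two classes. A gate-by-gate argument makes $\eta$ exponentially small in the depth, which is the exponential Lipschitz bound in another form.

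The theorem here gives circuit size and $\eta=1$ together, and applies to vector-valued maps.

Networks with norm-bounded layers are also used to certify robustness. Anil, Lucas and Grosse (2019) asked whether they approximate all Lipschitz functions in the Euclidean norm. Goujon (2026) and Murari, Furuya and Schönlieb (2026) proved that they do, and the depth required is studied in *Depth Bounds for 1-Lipschitz Neural Networks* (2027). Universality leaves open whether a map with a small unconstrained network has a small constrained one. That question is answered here for Boolean inputs, up to a quasi-polynomial.

### 1.1 Overview

Section 2 defines the distance and states the main theorem. Section 3 turns a factorisation into a network. Section 4 proves the fundamental theorem, which turns a circuit into a factorisation. Section 5 treats single classifiers and real inputs, and section 6 records what has not been settled. A routine lemma on rounding is placed in the appendix. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

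## 2 A Metric on Metrics

In this section three measures of the difficulty of matching a metric are defined. The main theorem says that they agree.

### 2.1 The Problem

Until section 5.2 the input space is a set $X\subseteq\{0,1\}^d$, and $\rho(x,y)=\|x-y\|^2$ is the Hamming distance. For any $f\colon X\to\mathbb R^k$ write
$$\rho_f(x,y)=\|f(x)-f(y)\|^2 .$$

**Definition 2.1.** A *representation* is a map $f\colon X\to\mathbb R^k$, for any $k$, with $\|f(x)\|\le\frac12$ for all $x\in X$. It *matches $\rho'$ within $\varepsilon$* if $|\rho_f(x,y)-\rho'(x,y)|\le\varepsilon$ for all $x,y\in X$.

The radius $\frac12$ is the natural one. If the tasks take values in $[0,1]$, then the function $h\mapsto h(x)-\frac12$ has norm at most $\frac12$ in $L^2(Q)$. Hence the canonical distortion measure of every such environment equals $\rho_f$ for some representation $f$.

Unrestricted networks will be modelled by circuits.

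**Definition 2.2.** A *circuit* is a sequence of Boolean *gates*. The first $d$ are the inputs, and each of the others is a function of two earlier gates. The *level* of a gate is the length of the longest path to it from an input, and the *depth* $D\ge1$ is the largest level. The *size* $s$ is the number of gates, taken to be at least 4. The circuit *computes* $f$ if each coordinate of $f$ has the form $\sum_{t=1}^b2^{-t}\sigma_t(x)$, where each digit $\sigma_t(x)=\pm1$ is read from a gate of its own.

Up to polynomials, this is the same as counting the nodes and the digits in the weights of a threshold, rectifier or logistic network. At the other extreme are the following networks.

**Definition 2.3.** A *network* with $L$ layers is a map
$$F=A_L\circ|\cdot|\circ A_{L-1}\circ\dots\circ|\cdot|\circ A_0,$$
where the $A_l$ are affine and $|\cdot|$ acts on each coordinate. The coordinates it acts on are the *nodes*. The *Lipschitz bound* of the network is the product of the spectral norms of the linear parts of the $A_l$. The network is *nonexpansive* if each of these norms is at most one.

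On a bounded set a node can pass its input on unchanged, because $u=|u+c|-c$ for large $c$. This will be used without comment. These networks are equivalent to the MaxMin networks of Anil et al. (2019).

### 2.2 The Solution

**Definition 2.4.** A *factorisation* of a matrix $M$ is an expression
$$M(x,y)=\sum_{i=1}^r a_i(x)b_i(y),\qquad a_i,b_i\ge0 .$$
Its *length* is $r$ and its *weight* is $\sum_i(\max a_i)(\max b_i)$. Define $\Delta(\rho,\rho')$ to be the least length of a factorisation of $\rho-\rho'$, or $\infty$ if there is none.

Clearly $\Delta(\rho,\rho')=0$ exactly when $\rho=\rho'$, and $\Delta$ obeys the triangle inequality. It is a directed distance.

Fix a canonical distortion measure $\rho'$. Among the representations $f$ that match it within $\varepsilon$, let

* $S_\varepsilon$ be the least size of a circuit computing $f$,
* $N_\varepsilon$ be the least number of nodes in a nonexpansive network computing $f$,
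* $\Delta_\varepsilon$ be the least value of $\Delta(\rho,\rho_f)$.

**Theorem 2.1.** *For every $X\subseteq\{0,1\}^d$, every environment of $[0,1]$-valued tasks on $X$ and all $0<\varepsilon<1$,*
$$\Delta_\varepsilon\le S_\varepsilon^{\,C\log S_\varepsilon},\qquad
N_{2\varepsilon}\le \frac{Cd\,(\Delta_\varepsilon+d)^2}{\varepsilon^2},\qquad
S_{2\varepsilon}\le C(N_\varepsilon+d)^2\log^2\frac{2(N_\varepsilon+d)}{\varepsilon}.$$

The first inequality is the substantial one. The proof is completed in section 4.4.

## 3 From Factorisations to Networks

A factorisation does not say how its functions $a_i$ and $b_i$ are to be computed. In this section it is shown that they need not be computed beforehand. They form an auxiliary signal which a single layer uses and then restores, so a small multiple of it can serve many layers. Leaving that small multiple out causes only a small error. The device is borrowed from the quantum query algorithm of Belovs and Yolcu (2023). The resulting network is an unrolled equilibrium network, of the kind studied by Revay, Wang and Manchester (2020).

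**Theorem 3.1.** *Let $f\colon X\to\mathbb R^k$, and suppose that $\rho-\rho_f$ has a factorisation of length $r$ and weight $\omega$. Then for every $L\ge1$ there is a nonexpansive network $F$, with $L$ layers of $d+k+r$ nodes, such that for all $x\in X$,*
$$\|F(x)-f(x)\|^2\le\frac{\omega}{4L}.$$

**Proof.** Rescale each term so that $\max a_i=\max b_i$. The vectors $a(x),b(x)\in\mathbb R^r$ then have squared norm at most $\omega$. As $\rho-\rho_f$ vanishes on the diagonal, $a_i(x)b_i(x)=0$ for all $i$ and $x$. Hence $t=(a-b)/\sqrt8$ satisfies
$$|t|=\frac{a+b}{\sqrt8},\qquad\|t(x)\|^2\le\frac\omega4 .$$
By (1.1) and the symmetry of $\rho-\rho_f$,
$$\rho_t(x,y)-\rho_{|t|}(x,y)=\tfrac12\big(a(x)\cdot b(y)+b(x)\cdot a(y)\big)=\rho(x,y)-\rho_f(x,y).$$
So the points $(x,|t(x)|)$ have the same mutual distances as the points $(f(x),t(x))$. The correspondence extends to an isometry of their affine hulls. Preceding it by the orthogonal projection onto the first hull gives an affine map $U$, of norm at most one, with
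$$U\big(x,|t(x)|\big)=\big(f(x),t(x)\big)\qquad\text{for all }x\in X.$$

Given $x$, set $u_0=0$ and $(y_l,u_l)=U(x,|u_{l-1}|)$ for $1\le l\le L$. Then
$$\|y_l-f(x)\|^2+\|u_l-t(x)\|^2\le\big\||u_{l-1}|-|t(x)|\big\|^2\le\|u_{l-1}-t(x)\|^2 .$$
Summing over $l$ gives $\sum_l\|y_l-f(x)\|^2\le\omega/4$. By convexity, $F(x)=\frac1L\sum_l y_l$ has the accuracy claimed.

To compute $F$ with a nonexpansive network, pass through the states $z_0=(x,0,0)$ and
$$z_l=\left(\sqrt{1-\tfrac lL}\;x,\ \ \frac{y_1+\dots+y_l}{\sqrt{lL}},\ \ \frac{u_l}{\sqrt L}\right).$$
To obtain $z_l$ from $z_{l-1}$, take absolute values in the third block and then apply three affine maps, each of norm at most one.

1. Split the first block isometrically into $\sqrt{1-l/L}\,x$ and $x/\sqrt L$.
2. Apply $v\mapsto U(\sqrt L\,v)/\sqrt L$ to $(x,|u_{l-1}|)/\sqrt L$, which gives $(y_l,u_l)/\sqrt L$.
3. Add $\sqrt{(l-1)/l}$ times the old second block to $\sqrt{1/l}$ times $y_l/\sqrt L$.

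The second block of $z_L$ is $F(x)$. $\Box$

## 4 The Fundamental Theorem

**Theorem 4.1.** *Let $f$ be a representation computed by a circuit of size $s$ and depth $D$. Then $\rho-\rho_f$ has a factorisation of length at most $s^{C(\log D+\log\log s)}$ and weight at most $s^C$.*

The obvious approach is to count the gates on which $x$ and $y$ differ, level by level. It fails because the count may double at each level. The indicator that *some* gate differs never grows, but that matrix has full rank. It will be replaced by the probability that a short fingerprint of the gates differs. What makes this work is that the error bound for the fingerprint is itself a matrix with a short factorisation.

The fingerprint is the usual polynomial one (Schwartz, 1980). Following a computation level by level with such fingerprints is familiar from refereed games and interactive proofs (Feige and Kilian, 1997; Goldwasser, Kalai and Rothblum, 2015).

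### 4.1 Preliminary Definitions

Products of matrices are entrywise from now on. The following facts are immediate from definition 2.4.

* Lengths and weights add under sums and multiply under products.
* An average of $n$ matrices, each with length at most $r$ and weight at most $\omega$, has length at most $nr$ and weight at most $\omega$.
* If $0\le M\le c$, and $M(x,y)$ depends on $x$ only through a quantity taking $n$ values, then $M$ has a factorisation of length at most $n$ and weight at most $cn$.

Let $m=\lceil\log_2s\rceil$. Let $q$ be a power of two with $2m(D+1)\le q\le4m(D+1)$, and put $\gamma=m/q$. Note that $s\le q^m$ and $q\le s^C$.

**Definition 4.1.** A matrix is *simple* if it has a factorisation of length at most $q^{Cm}$ and weight at most $s^C$. It is *witnessed at level $j$* if there is such a factorisation in which each term has a gate $g$, of level at most $j$, such that the term vanishes whenever $g(x)=g(y)$.

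The proof takes sums of polynomially many simple matrices, averages over at most $q^{m+1}$ cases, and products of two. These operations are nested a bounded number of times, so a single constant $C$ serves throughout.

**Definition 4.2.** Assign the gates to distinct leaves of a complete binary tree of height $m$. Fix a level $j$ and a *seed* $\xi\in\mathbb F_q^m$. On input $x$, a leaf holds the value 0 or 1 of its gate if that gate has level at most $j$. All other leaves hold 0. A vertex at height $l$ whose children hold $v$ and $v'$ holds $v+\xi_lv'$. The value at the root is the *fingerprint* $\varphi_j^\xi(x)$. For uniformly random $\xi$, put
$$E_j(x,y)=\Pr\big\{\varphi^\xi_j(x)=\varphi^\xi_j(y)\big\},\qquad\Phi_j=1-E_j .$$

The fingerprint takes $q$ values, so $E_j$ and $\Phi_j$ are simple. For a fixed seed it is an $\mathbb F_q$-linear combination of the values of the gates.

### 4.2 Passing One Level

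**Lemma 4.2.** *For every gate $g$ of level at most $j$, the matrix $\mathbf 1[g(x)=g(y)]+\gamma-E_j(x,y)$ is simple.*

**Proof.** Follow the path from the leaf of $g$ to the root. Let $e_l(x,y)$ indicate that the vertex at height $l$ on this path holds the same value for $x$ and for $y$. Then $e_0=\mathbf 1[g(x)=g(y)]$, and the mean of $e_m$ over seeds is $E_j$.

Fix $\xi_1,\dots,\xi_{l-1}$ and consider
$$e_{l-1}+\frac1q-\mathbb E_{\xi_l}\,e_l. \tag{4.1}$$
If $e_{l-1}=1$ this is nonnegative. If $e_{l-1}=0$, the pair $(v,v')$ held by the children of the vertex at height $l$ differs between $x$ and $y$. Then $v+\xi_lv'$ agrees for at most one $\xi_l$, and (4.1) is again nonnegative.

The matrix (4.1) is at most 2, and depends on $x$ only through $(v,v')$. It therefore has length at most $q^2$ and weight at most $2q^2$. Average it over $\xi_1,\dots,\xi_{l-1}$ and sum over $1\le l\le m$. The sum telescopes to $e_0+m/q-E_j$. $\Box$

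**Lemma 4.3.** *If $M$ is witnessed at level $j$ and $1-M$ is simple, then $\Phi_j-(1-\gamma)M$ is simple.*

**Proof.** Since $\Phi_j=1-E_j$,
$$\Phi_j-(1-\gamma)M=\Phi_j\,(1-M)+M\,(\gamma-E_j).$$
The first product is simple. For the second, let $T$ be a term of $M$ and $g$ its gate. As $T$ vanishes whenever $g(x)=g(y)$,
$$T\,(\gamma-E_j)=T\,\big(\mathbf 1[g(x)=g(y)]+\gamma-E_j\big).$$
Apply lemma 4.2 and sum over the terms. The length and weight obtained are at most those of $M$ multiplied by the bounds in that lemma. $\Box$

The next lemma uses the binary search of Karchmer and Wigderson (1990).

**Lemma 4.4.** *For $0\le j<D$, the matrix $\Phi_{j+1}$ is witnessed at level $j$.*

**Proof.** Let $\lambda\colon\mathbb F_q\to\mathbb F_2$ be a uniformly random $\mathbb F_2$-linear map. It separates two distinct elements with probability exactly $\frac12$, so
$$\Phi_{j+1}(x,y)=2\,\mathbb E_{\xi,\lambda}\,\mathbf 1\big[\lambda\varphi^\xi_{j+1}(x)\ne\lambda\varphi^\xi_{j+1}(y)\big].$$
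For fixed $\xi$ and $\lambda$, the bit $\lambda\varphi^\xi_{j+1}$ is the parity of a fixed set of gates of level at most $j+1$.

The pairs on which this parity differs form two rectangles, that is, sets of the form $A\times B$. Divide the set of gates in half, and subdivide each rectangle according to the parities of the first half on $x$ and on $y$. On each piece, a known half has differing parity. Continue with that half. After at most $m$ rounds there are at most $2\cdot4^m$ disjoint rectangles, on each of which a known gate differs.

If that gate has level $j+1$, subdivide once more according to the values of its two arguments on $x$ and on $y$. On each nonempty piece a known argument differs, and it has level at most $j$.

The indicator is now a sum of $O(s^2)$ terms of the required kind, each of weight one. Average over the $q^{m+1}$ choices of $\xi$ and $\lambda$. $\Box$

### 4.3 The Output and the Input

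**Lemma 4.5.** *The matrix $\rho_f$ is witnessed at level $D$, and $1-\rho_f$ is simple.*

**Proof.** Each coordinate is folded repeatedly, as in Hrubeš (2012). Let $v=\sum_{t=1}^b2^{-t}\sigma_t$ be a coordinate of $f$. Put $\sigma_0=1$ and
$$v_t=\sigma_{t-1}\sum_{u=t}^b2^{-u}\sigma_u ,$$
so that $v_1=v$ and $v_{b+1}=0$. For $t\le b$ the sign of $v_t$ is $\sigma_{t-1}\sigma_t$, and $|v_t|=2^{-t}+v_{t+1}$. By (1.1),
$$\big(v(x)-v(y)\big)^2=4\sum_{t=1}^b\Big(v_t^+(x)\,v_t^-(y)+v_t^-(x)\,v_t^+(y)\Big). \tag{4.2}$$
A term with index $t$ vanishes unless $\sigma_{t-1}\sigma_t$ differs between $x$ and $y$. Split it in four according to $\sigma_t(x)$ and $\sigma_t(y)$. On the support of each piece a known digit, $\sigma_t$ or $\sigma_{t-1}$, differs. Summing over the coordinates gives at most $8s$ terms, each of weight at most 4. This proves the first claim.

For the second, the parallelogram law gives
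$$1-\rho_f(x,y)=\|f(x)+f(y)\|^2+\big(\tfrac12-2\|f(x)\|^2\big)+\big(\tfrac12-2\|f(y)\|^2\big).$$
The last two summands are single nonnegative terms, because $f$ is a representation. The first is factorised by (4.2) with the digits of $f(y)$ negated. $\Box$

These lemmas lose a factor $1-\gamma$ at each level. The loss is recovered at the input, since distinct inputs of equal parity are at distance at least two. Let $P(x,y)$ indicate that $x$ and $y$ have different parities. Both $P$ and $1-P$ are simple.

**Lemma 4.6.** *The matrix $\rho-P-2(1-P)\Phi_0$ is simple.*

**Proof.** Fix the seed and write $\varphi_0^\xi(x)=\sum_{t=1}^dc_tx_t$. For $0\le i\le d$, define $B_i(x,y)$ as follows.

* $B_i=1$ if the first $i$ bits of $x$ and of $y$ have different parities.
* $B_i=2$ if these parities agree but $\sum_{t\le i}c_tx_t\ne\sum_{t\le i}c_ty_t$.
* $B_i=0$ otherwise.

If $x_i=y_i$ then $B_i=B_{i-1}$. If $x_i\ne y_i$ then exactly one of $B_i$ and $B_{i-1}$ equals 1, so $B_i\le B_{i-1}+1$. Thus
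$$\mathbf 1[x_i\ne y_i]+B_{i-1}-B_i$$
lies between 0 and 2. It depends on $x$ only through $x_i$, one parity and one element of $\mathbb F_q$, and so has length at most $4q$ and weight at most $8q$.

These matrices sum to $\rho-B_d$. The mean of $B_d$ over seeds is $P+2(1-P)\Phi_0$. $\Box$

### 4.4 Main Bound

**Proof of theorem 4.1.** Put $\theta=1-\gamma$. By lemmas 4.3, 4.4 and 4.5, every bracket on the right of
$$\Phi_0-\theta^{D+1}\rho_f=\sum_{j=0}^{D-1}\theta^j\big(\Phi_j-\theta\,\Phi_{j+1}\big)+\theta^D\big(\Phi_D-\theta\rho_f\big)$$
is simple. The choice of $q$ gives $\theta^{D+1}\ge1-(D+1)\gamma\ge\frac12$. As $\rho_f$ is simple, it follows that $2\Phi_0-\rho_f$ is simple. Finally,
$$\rho-\rho_f=\big(\rho-P-2(1-P)\Phi_0\big)+P\,(1-\rho_f)+(1-P)(2\Phi_0-\rho_f),$$
and by lemmas 4.5 and 4.6 all three summands are simple. Since $q\le4m(D+1)$ and $2^m\le2s$, the length $q^{Cm}$ is $s^{O(\log D+\log\log s)}$. $\Box$

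Combining theorems 3.1 and 4.1 gives the following.

**Corollary 4.7.** *Let $0<\varepsilon<1$. A representation computed by a circuit of size $s$ and depth $D$ is approximated within $\varepsilon$, at every point of $X$, by a nonexpansive network with at most $s^C/\varepsilon^2$ layers of at most $s^{C(\log D+\log\log s)}$ nodes.*

**Proof of theorem 2.1.** The first inequality is theorem 4.1 with $D\le s$.

For the other two, put $\delta=\varepsilon/8$. If two representations are within $2\delta$ of each other at every point, then their distances differ by at most $4\delta$. These distances are at most 1, so their squares differ by at most $\varepsilon$.

Let $f$ attain $\Delta_\varepsilon=r$. Every term of the factorisation is bounded by $\rho\le d$, so the weight is at most $rd$. The centred Gram matrices of $f(X)$ and of $X$ differ by a matrix of rank at most $r$. Hence $f(X)$ spans at most $r+d+1$ dimensions, and one may take $k\le r+d+1$. Theorem 3.1 gives a network $F$ within $\delta$ of $f$, with at most $1+rd/(4\delta^2)$ layers. Then $(1-2\delta)F$ is a representation within $2\delta$ of $f$. This proves the second inequality.

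Let $F$ attain $N_\varepsilon=N$. Its values span at most $N+d+1$ dimensions, so it may be taken to have $O((N+d)^2)$ weights. By lemma A.1, a circuit of the stated size computes a map within $\delta$ of $(1-2\delta)F$. That map is a representation within $2\delta$ of $F$. This proves the third inequality. $\Box$

## 5 Two Applications

In this section the results are first specialised to a single classifier, where no approximation parameter is needed. They are then extended to real inputs.

### 5.1 A Single Classifier

For a nonconstant $h\colon\{0,1\}^d\to\{0,1\}$, let $S(h)$ be the least size of a circuit computing $h$. Let $R(h)$ be the nonnegative rank of the matrix
$$\big(\rho(x,y)-1\big)_{h(x)=0,\ h(y)=1}.$$

**Theorem 5.1.** *For every such $h$,*
$$R(h)\le S(h)^{C\log S(h)}\qquad\text{and}\qquad S(h)\le C\,(R(h)+d)^5 .$$

**Proof.** The map $f=h-\frac12$ is a representation with one digit. The matrix above is a submatrix of $\rho-\rho_f$, so theorem 4.1 gives the first bound.

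On the two blocks where $h(x)=h(y)$, the matrix $\rho-\rho_f$ equals $\rho$, which has a factorisation of length $2d$. So $\rho-\rho_f$ has one of length at most $r=2R(h)+4d$ and weight at most $rd$. Theorem 3.1 gives a network within $\frac14$ of $f$, with $4rd$ layers and $O(r^3d)$ weights. Apply lemma A.1 with $\delta=\frac18$ and read off the sign of the output. $\Box$

Thus a sequence of functions has circuits of size $\exp(\log^{O(1)}d)$ if and only if $R(h)\le\exp(\log^{O(1)}d)$.

Up to an additive constant, $\log_2R(h)$ is the number of bits that two parties holding $x$ and $y$ must exchange to output a nonnegative random number with mean $\rho(x,y)-1$ (Faenza, Fiorini, Grappe and Tiwary, 2015). This one communication problem therefore determines the logarithm of circuit size to within a square, apart from a term of order $\log d$.

### 5.2 Real Inputs

Real inputs are handled by rounding them to several shifted grids and averaging the results.

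**Theorem 5.2.** *Let $1\le n\le K$ be integers and let $0<\delta<1$. Let $f$ map the grid $\{0,\frac1K,\dots,1\}^d$ into the ball of radius $\frac12$. Suppose a circuit of size $s$ computes $f(w)$ from the binary digits of $Kw$. Then there is a network $F$, with Lipschitz bound at most $K/\sqrt n$ and at most $(sK)^{C\log(sK)}/\delta^2$ nodes, with the following property. For every $x\in[0,1]^d$, the value $F(x)$ is within $\delta+d/n$ of an average of values $f(w)$ with $\|w-x\|\le n\sqrt d/K$.*

**Proof.** For $1\le i\le d$ and $0\le j<K$, put
$$p_{ij}(x)=\min\{1,(Kx_i-j)^+\}.$$
The map $u\mapsto(\min\{u,1\},(u-1)^+)$ is one nonexpansive layer, because its value is a rigid image of $(u-1,|u-1|)/\sqrt2$. Applying it repeatedly to the second output shows that a nonexpansive network with $O(dK^2)$ nodes computes all the $p_{ij}$ from $Kx$.

For $0\le c<n$, let $p_c(x)$ be the block of those $p_{ij}(x)$ with $j\equiv c\pmod n$. Let $b_c(x)$ be the Boolean vector obtained by rounding its entries down. For each $i$ at most one $p_{ij}(x)$ is fractional, so
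$$\sum_c\|p_c(x)-b_c(x)\|\le d. \tag{5.1}$$

The vector $b_c(x)$ determines a grid point $w_c$. Its $i$th coordinate is $(j+1)/K$ for the largest $j$ in the block with $p_{ij}(x)=1$, or 0 if there is none. This coordinate is within $n/K$ of $x_i$, so $\|w_c-x\|\le n\sqrt d/K$.

The map $b_c\mapsto f(w_c)$ is a representation of Boolean inputs, with a circuit of size at most $(sK)^C$. Let $F_c$ be the nonexpansive network that corollary 4.7 supplies for it with error $\delta$, and set
$$F(x)=\frac1n\sum_cF_c\big(p_c(x)\big).$$
The blocks are disjoint, so the $F_c$ placed side by side form a nonexpansive network. The final average has norm $1/\sqrt n$, and the initial scaling has norm $K$. This gives the Lipschitz bound. By (5.1), $F(x)$ is within $d/n+\delta$ of $\frac1n\sum_cf(w_c)$. $\Box$

**Example 5.1.** Suppose the circuit approximates a 1-Lipschitz map on $[0,1]^d$ within $\varepsilon<1$ at the grid points, where
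$$n=\lceil3d/\varepsilon\rceil,\qquad K=\lceil3n\sqrt d/\varepsilon\rceil .$$
With $\delta=\varepsilon/3$, the network approximates the map within $2\varepsilon$ on the whole cube. Its Lipschitz bound is at most $8d/\varepsilon^{3/2}$, however large and deep the circuit was.

**Example 5.2.** Let $f=\pm\frac12$ be any classifier, and let $0<\tau\le1$. Take $n=8d$, $K=\lceil n\sqrt d/\tau\rceil$ and $\delta=\frac18$. The Lipschitz bound is then less than $6d/\tau$. If $f$ is constant within distance $\tau$ of $x$, then $F(x)$ has the same sign and $|F(x)|\ge\frac14$. So at every point where the original classifier is robust with radius $\tau$, the product of the layer norms certifies radius $\tau/(24d)$.

## 6 Discussion and Future Directions

The size of the network needed to match a metric can be read from the metric alone, to within a quasi-polynomial. Baxter also hoped for target metrics at the intermediate stages of a representation, and the proof supplies such a sequence. Each $\Phi_j$ is the canonical distortion measure, for the Hamming loss, of an environment whose tasks are fingerprints. The measures $\theta^j\Phi_j$ decrease with $j$, and each is a short distance $\Delta$ from the next.

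The results fall short of a complete answer in three respects.

First, the equivalence is quasi-polynomial, and whether it can be made polynomial is left open. For circuits of polylogarithmic depth the exponent in theorem 4.1 is only $O(\log\log s)$. In view of the bound of Hrubeš (2012), proving a superpolynomial gap between $R(h)$ and $S(h)$ would separate formula size from circuit size.

Second, $\Delta$ estimates the number of nodes. It does not determine the number of layers that an unrestricted network needs. Nor is it claimed that $\Delta$ is easy to compute, or that gradient descent will find the networks constructed here.

Third, for real inputs the Lipschitz bound loses a factor proportional to $d$. No claim is made that this factor is the best possible.
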